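\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Signature depth of small random reservoirs and the shortest matrix identities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least size of the random state-affine systems from which a linear readout can assemble a truncated discrete-time signature is determined up to a factor of two. For a signature with $N$ coordinates and fixed degree in each input, independent Gaussian modules with $(1+o(1))\log N/\log\log N$ neurons suffice almost surely. Below half of this size, some Volterra polynomial is uncorrelated with every module. If only almost all tasks have to be learnt, the threshold drops to $\sqrt{\log N}$, up to a factor of order $\sqrt{\log\log N}$. The core of the paper is a theorem in algebra: the shortest polynomial identity of $k\times k$ matrices in $d$ variables has degree of order $k(1+\log k/\log d)$. For two variables, this degree lies between $(1-o(1))k\log_2k$ and $(2+o(1))k\log_2k$. To our knowledge, all earlier lower bounds were linear in $k$.
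\end{abstract}

\begin{IEEEkeywords}
Reservoir computing, state-affine system, signature, randomized signature, Volterra series, polynomial identity, Amitsur-Levitzki Theorem.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{reservoir} computer processes a signal with a randomly drawn recurrent system and trains only a linear function of the state \cite{Maass,Jaeger}. Its abilities are therefore described by the linear span of the state coordinates, regarded as functionals of the input. A basic problem is to compare this span with a canonical family of features, such as the terms of a Volterra series or of a signature.

Cuchiero, Gonon, Grigoryeva, Ortega, and Teichmann \cite{CGGOT} studied this problem for the {\it state-affine systems (SAS)} of \cite{GO}. They realized truncated Volterra series as readouts of a single system of large dimension $N$, the {\it signature state-affine system (SigSAS)}, and related its Johnson-Lindenstrauss projections to SAS with Gaussian coefficients. An untruncated version is given in \cite{GGO}. The picture proposed in \cite{CGGOT} is that random systems of dimension about $\log N$ carry the expressive power of the signature, so that the expansion reached is exponentially large in the dimension.

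A single small system cannot do this with linear readouts, because $k$ neurons span at most $k$ functionals. Accordingly, the error bounds in \cite{CGGOT} contain powers of $N$. What can be small is the number of neurons that {\it interact}. One may run many independent copies of a small random system, which we call {\it modules}, and read them out jointly. This leads to the question answered here: {\it how large must the modules be in order to span the signature?}

The same question arises in continuous time. Block-diagonal linear controlled equations are known to be maximally expressive when their blocks are allowed to grow \cite{SLiCE}, and the characteristic function of a random path in \cite{CL} uses matrices of all sizes. Gl\"uckstad, Mu\c ca Cirone, and Teichmann \cite{GMT} reconstruct the signature to depth $m$ from certain random nonlinear equations of dimension $m-1$, run from all initial states. They also observe that algebraic identities limit what is possible in a given dimension.

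For state-affine systems these obstructions are the {\it polynomial identities} of matrices, that is, the noncommutative polynomials that vanish on all $k\times k$ matrices \cite{DF}. The Amitsur-Levitzki Theorem \cite{AL} says that their least degree is $2k$, and it exhibits one such identity in $2k$ variables. A reservoir, however, has only a fixed number $d$ of coefficient matrices, so what matters is the least degree $\mu_d(k)$ of an identity in $d$ variables. Substituting words for variables in the Amitsur-Levitzki identity gives
\begin{equation}\label{classical}
2k\le\mu_d(k)\le 2k\lceil\log_d(2k)\rceil .
\end{equation}
As far as we know, no superlinear lower bound was available, even for $d=2$. The exponential lower bound on the number of monomials of an identity in \cite{AJMR} also yields only a linear bound on its degree. The same spaces of identities appear in noncommutative identity testing \cite{BW} and in the study of the linear span of matrix product states \cite{NV,DMS}.

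Our main result, Theorem \ref{main}, shows that the upper bound in \eqref{classical} has the correct order:
\begin{equation*}
\mu_d(k)\ge(1-o(1))\,k\log_dk .
\end{equation*}
Theorem \ref{typical} locates a second threshold. Identities make up a vanishing fraction of all dimensions until the degree is about $k^2$, and almost all dimensions afterwards.

The argument has three steps. We first reduce the approximation problem to the linear independence of matrix products. We then show that a word cannot be the leading term of an identity if it is the lexicographically smallest Eulerian trail of a graph with $k$ vertices. The translation of matrix identities into Eulerian trails goes back to Swan \cite{Swan}, lexicographic reduction is classical in this subject \cite{DF}, and small automata are used to isolate monomials in \cite{AJMR}. The last step is the new one. We fold {\it every} word of length $m$ onto a suitable graph with only about $m/\log_dm$ vertices, by adding a slow drift to a lexicographic rank of its suffixes.

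Section \ref{reservoirs} draws the consequences for reservoirs: {\it the module size needed to reproduce the SigSAS system has order $\log N/\log\log N$, and Gaussian modules attain it}. All proofs are in the Appendix.

\section{State-affine modules and matrix identities}

Fix an integer $p\ge1$ and put $d:=p+1$. A {\it word} of length $|w|=m$ is a sequence $w=w_0\cdots w_{m-1}$ of letters in $\{0,\ldots,d-1\}$. Words are ordered lexicographically, a proper prefix being smaller than its extensions. We write $\mathbb M_k$ for the real $k\times k$ matrices. Logarithms without a base are natural.

\subsection{Banks of state-affine modules}

Inputs are sequences $\mathbf z=(z_t)_{t\le0}$ in $K_M:=[-M,M]^{\mathbb Z_-}$, with $M>0$. A word $w$ of length $m$ defines the monomial
\begin{equation*}
\mathbf z^w:=z_0^{w_0}z_{-1}^{w_1}\cdots z_{-m+1}^{w_{m-1}} .
\end{equation*}
Let $\mathcal V_m$ be the span of these monomials, and let $N:=d^m$ be its dimension. This is the space of linear readouts of the SigSAS system of \cite{CGGOT} with degree $p$ and lag $m-1$.

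A {\it module} with $k$ neurons is a system
\begin{equation}\label{sas}
\mathbf x_t=P(z_t)\mathbf x_{t-1}+Q(z_t),
\end{equation}
where $P(z)=\sum_{a=0}^pz^aA_a$ and $Q(z)=\sum_{a=0}^pz^a\mathbf b_a$, with $A_a\in\mathbb M_k$ and $\mathbf b_a\in\mathbb R^k$. We require that $\sup_{|z|\le M}\|P(z)\|<1$ in operator norm. The unique bounded solution then satisfies
\begin{equation}\label{solution}
\mathbf x_0=\sum_{j\ge0}P(z_0)\cdots P(z_{-j+1})\,Q(z_{-j}).
\end{equation}
A {\it bank} is a finite family of modules driven by the same input. A {\it readout} of the bank is a linear combination of the coordinates of all their states at time $0$.

In a {\it Gaussian bank} with scale $\delta>0$, the modules have coefficients $(\delta A_a,\mathbf b_a)$, where all the entries of all the $A_a$ and $\mathbf b_a$ are independent standard normal variables. Up to normalization, each module has the law obtained in \cite{CGGOT}. For every draw, the contraction condition holds once $\delta$ is small. We say that a draw {\it reproduces} a functional $H$ if there are readouts $Y_\delta$ of the bank with scale $\delta$ such that
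\begin{equation*}
\sup_{\mathbf z\in K_M}|Y_\delta(\mathbf z)-H(\mathbf z)|=O(\delta)\quad\mbox{as }\delta\to0 .
\end{equation*}

For mean-square statements, the inputs are independent and have a common law on $[-M,M]$ whose support contains at least $d$ points. The symbol $\mathrm E$ then refers to the inputs.

\subsection{Reduction to matrix identities}

Given $A=(A_0,\ldots,A_{d-1})\in\mathbb M_k^d$, let $A_w:=A_{w_0}\cdots A_{w_{m-1}}$. A formal linear combination $f=\sum_wf_w\,w$ of words is an {\it identity} of $\mathbb M_k$ if $f(A):=\sum_wf_wA_w=0$ for all $A$. Rescaling $A$ shows that the homogeneous components of an identity are identities. Define
\begin{align*}
r_d(k,m)&:=\dim\mathrm{span}\{A\mapsto A_w\mid |w|=m\},\\
\mu_d(k)&:=\min\{m\mid r_d(k,m)<d^m\}.
\end{align*}
The homogeneous identities of degree $m$ form a space of dimension $d^m-r_d(k,m)$. An identity multiplied by a letter is again an identity, so $r_d(k,m)=d^m$ exactly when $m<\mu_d(k)$. Both $r_d$ and $\mu_d$ are nondecreasing in $k$.

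\begin{proposition}\label{reduction}
Let $k,m\ge1$ and $n:=d+d^2+\cdots+d^m<2N$.
\begin{description}[leftmargin=1.5em]
\item[(i)] There is a subspace of $\mathcal V_m$ of dimension $d\,r_d(k,m-1)$ such that, almost surely, a Gaussian bank of $n$ modules with $k$ neurons reproduces all its elements.
\item[(ii)] There is a subspace of $\mathcal V_m$ of dimension $d^m-r_d(k+1,m)$ whose elements $H$ satisfy $\mathrm E[H]=0$ and $\mathrm E[H\mathbf x_0]=\mathbf 0$ for every module with at most $k$ neurons.
\end{description}
\end{proposition}

The approximation problem is thus governed by $r_d$ and $\mu_d$, which we now estimate.

\section{The shortest identities of matrices}

\subsection{Certificates}

A {\it walk} for a word $w$ of length $m$ is any sequence $v=(v_0,\ldots,v_m)$ of symbols, called {\it vertices}. Its {\it edges} are the triples
\begin{equation*}
e_i:=(v_i,w_i,v_{i+1}),\qquad 0\le i<m .
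\end{equation*}
A {\it rearrangement} of $(w,v)$ is a word $w'$ with a walk $v'$ such that $v'_0=v_0$ and the two walks have the same edges, counted with multiplicity. Counting arrivals and departures at each vertex shows that $v'_m=v_m$.

We call $v$ a {\it certificate} for $w$ if $w'>w$ for every rearrangement $(w',v')\ne(w,v)$. Let $\kappa(w)$ be the least number of distinct vertices in a certificate. A walk without repeated vertices is a certificate, and hence $\kappa(w)\le m+1$.

\begin{lemma}\label{certificate}
The functions $A\mapsto A_w$ on $\mathbb M_k^d$ with $|w|=m$ and $\kappa(w)\le k$ are linearly independent. In particular, their number is at most $r_d(k,m)$.
\end{lemma}

\subsection{Suffix ranks with a drift}

Write $s_i:=w_i\cdots w_{m-1}$ for the suffix of $w$ at position $i$, with $s_m$ empty. If two positions $i<j$ share a vertex, a rearrangement can jump from $i$ to $j$, so we want $s_j>s_i$. This alone is not enough, because the rearrangement may jump again before the two suffixes differ. The following construction deals with all the later jumps at once.

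Let $\Lambda\ge1$ be an integer and let $\mathcal S$ be a set of nonempty words of length at most $\Lambda$ that contains the nonempty suffixes of its elements. Define the weighted rank of a word $s$ by
\begin{equation}\label{rank}
Z(s):=\sum_{u\in\mathcal S,\ u\le s}2(\Lambda+1-|u|).
\end{equation}
This function is nondecreasing and depends only on the first $\Lambda$ letters of $s$. Deleting a common first letter preserves the lexicographic order, a fact that also underlies the Burrows-Wheeler transform \cite{BWT}. The weights in \eqref{rank} make this deletion strictly increase every nonzero difference of ranks.

Next, partition $\{0,\ldots,m\}$ into intervals, called {\it blocks}, and let $h_i$ be the number of blocks to the right of the one that contains $i$. The {\it level} of position $i$ is
\begin{equation}\label{level}
\lambda_i:=h_i+Z(s_i).
\end{equation}

\begin{lemma}\label{drift}
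Let $v$ be a walk for $w$ such that $v_i=v_j$ implies $\lambda_i=\lambda_j$. Suppose that a rearrangement $(w',v')$ begins with the edges $e_0,\ldots,e_{i-1},e_j$, where $j$ lies in a later block than $i$. Then $w'>w$.
\end{lemma}

Only jumps within a block remain to be excluded. For an arbitrary word we use blocks of a length $T$ slightly below $\log_dm$. The common prefix of two suffixes that start in the same block then has a period less than $T$. There are few such words, so a small set $\mathcal S$ separates all these suffixes, except in long periodic stretches, which are wound around cycles of their own.

\begin{proposition}\label{allwords}
For every integer $T\ge2$ and every word $w$ of length $m$,
\begin{equation}\label{kappa}
\kappa(w)\le\frac mT+\frac{4m}{T^2}+4T^6d^T .
\end{equation}
\end{proposition}

For most words, much longer blocks can be used.

\begin{proposition}\label{mostwords}
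Fix $d\ge2$. There is a constant $C$ such that, for all large $m$, at least $(1-1/m)d^m$ words of length $m$ satisfy $\kappa(w)\le C\sqrt{m\log m}$.
\end{proposition}

\subsection{The two thresholds}

\begin{theorem}[Degree of the shortest identity]\label{main}
There is an absolute constant $c>0$ such that, for all $d\ge2$ and $k\ge1$,
\begin{equation}\label{uniform}
c\,k(1+\log_dk)\le\mu_d(k)\le2k\lceil\log_d(2k)\rceil .
\end{equation}
Moreover, as $\log_dk\to\infty$, uniformly in $d$,
\begin{equation}\label{asymptotic}
1-o(1)\le\frac{\mu_d(k)}{k\log_dk}\le2+o(1).
\end{equation}
\end{theorem}

\begin{theorem}[Proportion of identities]\label{typical}
Fix $d\ge2$. There are constants $c,C>0$ such that, for all large $m$,
\begin{align*}
r_d(k,m)&\ge(1-1/m)\,d^m&&\mbox{if }k\ge C\sqrt{m\log m},\\
r_d(k,m)&\le d^{m/2}&&\mbox{if }k\le c\sqrt m .
\end{align*}
\end{theorem}

The lower bounds are the new part of both theorems. The upper bounds come from \cite{AL} and from a standard dimension count, of the kind used in \cite{NV}.

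\begin{remark}
The proof of Theorem \ref{main} is valid over every infinite field. For fixed $d$, a nonzero noncommutative polynomial of degree $m$ is therefore nonzero on generic matrices of size $(1+o(1))m/\log_dm$. This improves the size $\lfloor m/2\rfloor+1$ in the black-box identity test of \cite{BW}, and no further improvement beyond a factor of two is possible.
\end{remark}

\begin{remark}
The tensors $(\mathbf c^\top A_w\mathbf b)_{|w|=m}$ are the homogeneous matrix product states with open boundary and bond dimension $k$. Their span has dimension $r_d(k,m)$. For fixed $d$, the least bond dimension for which they span the whole space of $m$ sites thus has order $m/\log m$.
\end{remark}

\section{Optimal reduction of the SigSAS representation}\label{reservoirs}

\subsection{Random state-affine reservoirs}

Combining the two thresholds with Proposition \ref{reduction} answers the question in the Introduction. A {\it task} is an element $H\in\mathcal V_m$ with $\mathrm E[H^2]=1$. Averages over tasks refer to the uniform measure on this sphere.

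\begin{theorem}\label{sigsas}
Fix $p\ge1$ and $\epsilon>0$. There are constants $c,C>0$, depending only on $p$, such that the following holds for all large $m$, with $N=(p+1)^m$.
\begin{description}[leftmargin=1.5em]
\item[(i)] If $k\ge(1+\epsilon)\log N/\log\log N$ then, almost surely, a Gaussian bank of $2N$ modules with $k$ neurons reproduces every element of $\mathcal V_m$.
\item[(ii)] If $k\le(\frac12-\epsilon)\log N/\log\log N$, there is a task $H$ such that $\mathrm E[(H-Y)^2]\ge1$ for every readout $Y$ of every bank of modules with $k$ neurons, whatever their number and coefficients.
\item[(iii)] If $k\ge C\sqrt{\log N\log\log N}$ then, almost surely, the error $\inf_{\delta,Y}\mathrm E[(H-Y)^2]$ of a Gaussian bank of $2N$ modules with $k$ neurons is at most $2/m$ on average over tasks.
\item[(iv)] If $k\le c\sqrt{\log N}$, the infimum of $\mathrm E[(H-Y)^2]$ over all readouts of all banks of modules with $k$ neurons is at least $1-N^{-1/2}$ on average over tasks.
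\end{description}
\end{theorem}

\begin{remark}
Part {\bf (i)} is a strong universality statement in the sense of \cite{CGGOT}. One draw serves all targets, and any bounded functional is approximated uniformly up to its distance from $\mathcal V_m$, plus $O(\delta)$. Part {\bf (ii)} shows that training the recurrent coefficients for each target could, asymptotically, at best halve the module size.
\end{remark}

\begin{remark}
The bank in {\bf (i)} has $2Nk$ neurons in total, and any reservoir that reproduces $\mathcal V_m$ with linear readouts needs at least $N$. The theorem concerns expressive power only. The readout weights in its proof grow like $\delta^{1-m}$, and we make no claim about numerical conditioning.
\end{remark}

\subsection{Randomized signatures in continuous time}

Let $X:[0,1]\to\mathbb R^d$ be a continuous path of finite length. Its signature has the coordinates
\begin{equation*}
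S^w(X):=\int_{0<t_0<\cdots<t_{m-1}<1}dX^{w_0}_{t_0}\cdots dX^{w_{m-1}}_{t_{m-1}},
\end{equation*}
where $m=|w|$. A {\it linear randomized signature} of dimension $k$ is the final value of the row vector that solves
\begin{equation}\label{cde}
d\mathbf y_t=\delta\sum_{a=0}^{d-1}\mathbf y_tA_a\,dX^a_t,
\end{equation}
where the entries of $\mathbf y_0$ and of the $A_a\in\mathbb M_k$ are independent standard normal variables.

\begin{corollary}\label{continuous}
If $m<\mu_d(k)$ then, almost surely, every $S^w$ with $|w|\le m$ is a linear combination of the coordinates of $2d^m$ independent copies of \eqref{cde}, up to an error $O(\delta)$ that is uniform over paths of bounded length.

If $m\ge\mu_d(k)$, there are a word $u$ with $|u|\le m$ and a finite set of paths on which $S^u$ lies outside the span of the coordinates of all $k$-dimensional systems of the form \eqref{cde}.

For fixed $d$, the dimension needed for depth $m$ is hence between $(\frac12-o(1))m/\log_dm$ and $(1+o(1))m/\log_dm$.
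\end{corollary}

The dimension here is sublinear in the depth, whereas it is $m-1$ in \cite{GMT}. The settings differ, since we use many draws of linear vector fields, while \cite{GMT} uses one draw of nonlinear fields and many initial states.

\section{Conclusion}

The reduction of dimension proposed in \cite{CGGOT} holds for the number of interacting neurons, and it is slightly better than logarithmic. For fixed degree, banks of $k$-neuron modules pass through three regimes as the memory length grows:
\begin{itemize}[leftmargin=*]
\item Up to a length of order $k\log k$, Gaussian modules reproduce every Volterra polynomial.
\item Beyond that order, some tasks are invisible to all modules. Up to a length of order $k^2/\log k$, the average task is still learnt with vanishing error.
\item Beyond a length of order $k^2$, almost nothing of the average task can be learnt.
\end{itemize}
We have not closed two gaps. One is the factor of two in \eqref{asymptotic}, and the other is the logarithmic factor in Theorem \ref{typical}.

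\appendix

\subsection{Proof of Proposition \ref{reduction}}

\noindent{\bf (i)} For a word $w$ of length $j\ge1$, let $\gamma_w(A,\mathbf b)$ be the first coordinate of $A_{w_0}\cdots A_{w_{j-2}}\mathbf b_{w_{j-1}}$. By \eqref{solution}, the first state coordinate of the module $(\delta A,\mathbf b)$ is
\begin{equation}\label{expansion}
\sum_{j\ge1}\delta^{j-1}\sum_{|w|=j}\gamma_w(A,\mathbf b)\,\mathbf z^w .
\end{equation}
Put $\Gamma:=(\gamma_w)_{1\le|w|\le m}$ and let $F\subset\mathbb R^n$ be the span of all the values of $\Gamma$. The preimage under $\Gamma$ of a proper subspace of $F$ is a proper algebraic set, and so has probability zero. Hence $n$ independent draws $\Gamma^{(1)},\ldots,\Gamma^{(n)}$ span $F$ almost surely.

The polynomial $t\mapsto\Gamma(tA,\mathbf b)$ takes values in $F$, so its coefficient of $t^{m-1}$ lies in $F$. That coefficient is $\Gamma(A,\mathbf b)$ with the coordinates $|w|<m$ set to zero. Let $F_m\subset F$ be the span of these vectors.

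A linear form in the coordinates $|w|=m$ can be written as a family $(f_a)_{0\le a<d}$ of homogeneous polynomials of degree $m-1$, indexed by the last letter. It annihilates $F_m$ exactly when the first coordinate of $\sum_af_a(A)\mathbf b_a$ vanishes for all $(A,\mathbf b)$, that is, when the first row of each $f_a(A)$ vanishes for all $A$. Conjugating $A$ by permutation matrices shows that this holds exactly when each $f_a$ is an identity. Therefore $\dim F_m=d\,r_d(k,m-1)$.

Let $H=\sum_{|w|=m}H_w\mathbf z^w$ have its coefficient vector in $F_m$, and write this vector as $\sum_\nu\alpha_\nu\Gamma^{(\nu)}$. Combine the first coordinates of the modules with the weights $\delta^{1-m}\alpha_\nu$. In \eqref{expansion}, the terms with $j<m$ cancel and those with $j=m$ add up to $H$. The inner sum of order $j$ is bounded on $K_M$ by $C^j$, with $C$ depending only on the draw and on $M$. The remaining terms therefore contribute $O(\delta)$.

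\medskip
\noindent{\bf (ii)} Smaller modules can be padded with zeros, so consider a module with $k$ neurons. Let $\phi_0,\ldots,\phi_p$ be the orthonormal polynomials of the input law. There are $\widetilde A_a\in\mathbb M_{k+1}$ such that
\begin{equation*}
\widetilde P(z):=\begin{pmatrix}P(z)&Q(z)\\0&1\end{pmatrix}=\sum_{a=0}^p\phi_a(z)\widetilde A_a .
\end{equation*}
With $\widetilde{\mathbf x}_t:=(\mathbf x_t^\top,1)^\top$ we have $\widetilde{\mathbf x}_0=\widetilde P(z_0)\cdots\widetilde P(z_{-m+1})\widetilde{\mathbf x}_{-m}$. Given a homogeneous identity $f$ of $\mathbb M_{k+1}$ of degree $m$, set
\begin{equation*}
H_f:=\sum_{|w|=m}f_w\prod_{i=0}^{m-1}\phi_{w_i}(z_{-i})\in\mathcal V_m .
\end{equation*}
Independence and orthonormality give
\begin{equation*}
\mathrm E[H_f\widetilde{\mathbf x}_0]=f(\widetilde A)\,\mathrm E[\widetilde{\mathbf x}_{-m}]=\mathbf 0 .
\end{equation*}
The map $f\mapsto H_f$ is linear and injective, and does not depend on the module. Its image is the required subspace. \quad$\blacksquare$

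\subsection{Proof of Lemma \ref{certificate}}

Let $f$ be a nonzero linear combination of the words in question, and let $w$ be the largest word with $f_w\ne0$. Choose a certificate $v$ for $w$ with vertices in $\{1,\ldots,k\}$. The entry $(v_0,v_m)$ of $f(A)$ is
\begin{equation*}
\sum_{w'}f_{w'}\sum_{v'}\prod_{i=0}^{m-1}(A_{w'_i})_{v'_i,v'_{i+1}},
\end{equation*}
where $v'$ ranges over the walks from $v_0$ to $v_m$. This is a commutative polynomial in the entries of $A$, with one variable for each possible edge. A pair $(w',v')$ produces the same monomial as $(w,v)$ exactly when it is a rearrangement. Every rearrangement other than $(w,v)$ has $w'>w$, and hence $f_{w'}=0$. The coefficient of this monomial is therefore $f_w\ne0$, and $f$ is not an identity. \quad$\blacksquare$

\subsection{Proof of Lemma \ref{drift}}

We first show that, for any letter $a$ and any words $s,s'$ with $Z(as)<Z(as')$,
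\begin{equation}\label{expand}
Z(s')-Z(s)\ge Z(as')-Z(as)+2 .
\end{equation}
The difference $Z(as')-Z(as)$ is the total weight of the words $u\in\mathcal S$ with $as<u\le as'$, and there is at least one such word. Each has the form $u=au'$ with $s<u'\le s'$. Since $u'>s$, the word $u'$ is nonempty, so it belongs to $\mathcal S$. Its weight exceeds that of $u$ by $2$. The map $u\mapsto u'$ is injective, which proves \eqref{expand}.

The edges of the rearrangement from time $i$ onwards are $e_{\pi(i)},\ldots,e_{\pi(m-1)}$ for some permutation $\pi$ of $\{i,\ldots,m-1\}$ with $\pi(i)=j$. By hypothesis, each vertex has a well-defined level. Let $\lambda'_t$ be the level of $v'_t$, and put
\begin{equation*}
D_t:=\lambda'_t-h_i-Z(s_t),\qquad i\le t\le m .
\end{equation*}
Note that the drift is frozen at its value $h_i$ in this definition. Since $v'_i=v_i$, we have $D_i=0$.

Suppose that $w'\le w$. We prove by induction on $t=i,\ldots,m-1$ that
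\begin{equation}\label{induction}
w'_t=w_t\quad\mbox{and}\quad D_{t+1}\ge D_t+1 .
\end{equation}
Assume this for all earlier times, and let $q:=\pi(t)$. As $v'_t=v_q$,
\begin{equation}\label{gap}
Z(s_q)-Z(s_t)=D_t+(h_i-h_q).
\end{equation}
Both terms on the right are nonnegative. If $t=i$, the second is positive because $j$ lies in a later block than $i$. If $t>i$, the first is positive by induction. Hence $Z(s_q)>Z(s_t)$, so $s_q>s_t$ and $w'_t=w_q\ge w_t$. The words $w'$ and $w$ agree before position $t$ and $w'\le w$, which forces $w_q=w_t$.

We can now apply \eqref{expand} to $s_t$ and $s_q$. Using also $v'_{t+1}=v_{q+1}$, $h_{q+1}\ge h_q-1$, and \eqref{gap}, we obtain
\begin{align*}
D_{t+1}&=h_{q+1}-h_i+Z(s_{q+1})-Z(s_{t+1})\\
&\ge h_q-1-h_i+Z(s_q)-Z(s_t)+2=D_t+1 .
\end{align*}
This proves \eqref{induction}, and therefore $D_m\ge1$. On the other hand, $v'_m=v_m$ gives $D_m=h_m-h_i\le0$. This contradiction shows that $w'>w$. \quad$\blacksquare$

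\subsection{Proof of Proposition \ref{allwords}}

A word has {\it period} $g\ge1$ if any two of its letters at distance $g$ agree. Call a word {\it repetitive} if it has a period $g<T$. This includes all words shorter than $T$. Set $\Lambda:=T^3\ge4T$ and
\begin{equation*}
\mathcal S:=\{ua\mid u\mbox{ repetitive},\ |u|<\Lambda,\ a\mbox{ a letter}\}.
\end{equation*}
This set contains the nonempty suffixes of its elements. There are at most $\sum_{g=1}^{T-1}d^g\le2d^{T-1}$ repetitive words of each length, so
\begin{equation}\label{maxZ}
\max Z\le2d^T\sum_{n=0}^{\Lambda-1}2(\Lambda-n)\le3T^6d^T .
\end{equation}

{\it Periodic stretches.} Call a position $i$ {\it deep} if $i\le m-\Lambda$ and its {\it window} $w_i\cdots w_{i+\Lambda-1}$ is repetitive. A {\it deep interval} is a maximal interval of deep positions.

We use a simple form of the periodicity lemma of \cite{FW}. Suppose that a factor of $w$ with period $g<T$ overlaps a factor further to the right, with period $g'<T$, in at least $2T$ letters. Then their union has period $g$. Indeed, for the successive positions $t$ of the second factor that lie beyond the first,
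\begin{equation*}
w_t=w_{t-g'}=w_{t-g'-g}=w_{t-g},
\end{equation*}
where the outer equalities hold within the second factor and the middle one holds by induction.

It follows that, for a deep interval $[\alpha,\beta]$, the factor $w_\alpha\cdots w_{\beta+\Lambda-1}$ has a period $g<T$. Fewer than $T$ distinct windows thus occur in the interval. Furthermore, if $i,j\in[\alpha,\beta-1]$ have equal windows, then so do $i+1$ and $j+1$.

It also follows that two deep positions at distance at most $\Lambda-2T$ belong to the same deep interval. The number $R$ of deep intervals therefore satisfies
\begin{equation}\label{numberdeep}
R\le1+\frac m{\Lambda-2T}\le1+\frac{2m}{T^3}.
\end{equation}

{\it The walk.} Make each deep interval a block. The remaining positions form at most $R+1$ intervals. Cut each of these into blocks of $T$ positions and at most one shorter block. The total number of blocks is
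\begin{equation*}
B\le\frac{m+1}T+2R+1 .
\end{equation*}
Define the levels by \eqref{level}. If $i$ is not deep, let $v_i$ be the integer $\lambda_i$. If $i$ is deep, let $v_i$ be the pair formed by its deep interval and its window. That pair determines $h_i$ and $Z(s_i)$, so equal vertices always have equal levels.

The walk has at most $B+\max Z+RT$ distinct vertices. By \eqref{maxZ}, \eqref{numberdeep}, and $T+2\le2T$, this number is at most
\begin{equation*}
\frac{m+1}T+1+2T+\frac{4m}{T^2}+3T^6d^T,
\end{equation*}
which is bounded by the right-hand side of \eqref{kappa}.

{\it The walk is a certificate.} Let $(w',v')\ne(w,v)$ be a rearrangement, and let $i$ be the first time at which their edges differ. At that time the rearrangement uses an edge $e_j\ne e_i$ with $j>i$ and $v_j=v_i$.

Suppose that $i$ lies in a deep interval $[\alpha,\beta]$. Then $j$ lies in the same interval and has the same window. If $j<\beta$, we would have $e_j=e_i$, so $j=\beta$. The rearrangement thus leaves the set of vertices of this interval while a copy of $e_i$ is still unused. None of the edges $e_t$ with $t\ge i$ enters that set from outside. The remaining copy of $e_i$ can therefore never be used, which is impossible.

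Hence neither $i$ nor $j$ is deep, and $\lambda_i=\lambda_j$. Suppose that they lie in the same block, so that $j-i<T$ and $Z(s_i)=Z(s_j)$. The words $s_i$ and $s_j$ are distinct. Their longest common prefix $u$ has period $j-i$, and $|u|<\Lambda$ because $i$ is not deep. The larger of the two suffixes begins with $ua$ for some letter $a$, and the smaller one is less than $ua$. Since $ua\in\mathcal S$, this gives $Z(s_i)\ne Z(s_j)$, a contradiction.

Consequently $j$ lies in a later block than $i$, and Lemma \ref{drift} yields $w'>w$. \quad$\blacksquare$

\subsection{Proof of Proposition \ref{mostwords}}

Let $\Lambda$ be the least positive integer with $d^\Lambda\ge\sqrt{m/\log m}$, and let $\mathcal S$ consist of all nonempty words of length at most $\Lambda$. Then
\begin{equation*}
\max Z\le2d^\Lambda\sum_{n\ge0}(n+1)2^{-n}=8d^\Lambda .
\end{equation*}
The function $Z$ is strictly increasing on words of length at most $\Lambda$. Hence, if $i\ne j$ and $Z(s_i)=Z(s_j)$, the same word of length $\Lambda$ starts at $i$ and at $j$.

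Use blocks of $g:=d^\Lambda\lceil\log m\rceil$ positions, the last one possibly shorter. Let $v_i:=(\lambda_i,c_i)$, where $c_i$ counts the earlier positions in the block of $i$ that have level $\lambda_i$. Distinct positions with the same vertex then lie in different blocks, so $v$ is a certificate by Lemma \ref{drift}. Put $\rho:=\lceil10\log m\rceil$. If no word of length $\Lambda$ starts more than $\rho$ times in any block, then
\begin{equation*}
\kappa(w)\le\rho\,(m/g+1+8d^\Lambda)\le C\sqrt{m\log m}.
\end{equation*}

It remains to check this condition for a uniformly random $w$. Fix a block and a word of length $\Lambda$, and let $\xi$ be the number of positions in the block at which that word starts. Counting the letters that are prescribed shows that it starts at all of $i_1<\cdots<i_n$ with probability at most
\begin{equation*}
d^{-\Lambda}\prod_{t=2}^nd^{-\min\{\Lambda,\,i_t-i_{t-1}\}} .
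\end{equation*}
The mean of $(3/2)^\xi$ is the sum, over all subsets of the block, of these probabilities multiplied by $2^{-n}$. Split each subset into clusters by cutting at every gap of size at least $\Lambda$. The first point of a cluster contributes a factor $d^{-\Lambda}/2$. Each further point, summed over its distance from the previous one, contributes at most $\frac12\sum_{t\ge1}d^{-t}\le\frac12$. The clusters with a given first point thus have total weight at most $d^{-\Lambda}$. Summing over the sets of first points, the mean of $(3/2)^\xi$ is at most
\begin{equation*}
(1+d^{-\Lambda})^g\le e^{\lceil\log m\rceil}\le em .
\end{equation*}
By Markov's inequality, $\mathbb P(\xi>\rho)\le em(2/3)^\rho\le em^{-3}$. For large $m$ there are at most $(m/g+1)d^\Lambda\le2m$ choices of a block and a word. The condition therefore fails with probability at most $2em^{-2}\le1/m$. \quad$\blacksquare$

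\subsection{Proof of Theorem \ref{main}}

The Amitsur-Levitzki Theorem \cite{AL} states that
\begin{equation*}
\sum_{\sigma\in S_{2k}}\mathrm{sgn}(\sigma)\,B_{\sigma(1)}\cdots B_{\sigma(2k)}=0
\end{equation*}
for all $B_1,\ldots,B_{2k}\in\mathbb M_k$. Substitute for the $B_i$ any $2k$ distinct words of length $\lceil\log_d(2k)\rceil$. Their $(2k)!$ concatenations are distinct, so the result is a nonzero identity. This proves the upper bounds.

For the lower bounds, put $m:=\mu_d(k)$. By Lemma \ref{certificate}, some word of length $m$ has $\kappa(w)>k$. Since $\kappa(w)\le m+1$, we have $m\ge k$. Proposition \ref{allwords} gives, for every integer $T\ge2$,
\begin{equation*}
\mu_d(k)>\frac{T^2}{T+4}\left(k-4T^6d^T\right).
\end{equation*}
Let $\log_dk\to\infty$, which implies $k\to\infty$, and choose
\begin{equation*}
T:=\left\lfloor\log_d\frac k{\log^7k}\right\rfloor=\left\lfloor\left(1-\frac{7\log\log k}{\log k}\right)\log_dk\right\rfloor .
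\end{equation*}
Then $T=(1-o(1))\log_dk$ and, since $T\le\log_2k$, also $4T^6d^T=O(k/\log k)$. Both estimates are uniform in $d$, and \eqref{asymptotic} follows.

In particular, there is an absolute constant $K\ge1$ such that $\mu_d(k)\ge\frac12k\log_dk$ whenever $\log_dk\ge K$. Using $\mu_d(k)\ge k$ in the remaining cases proves \eqref{uniform}. \quad$\blacksquare$

\subsection{Proof of Theorem \ref{typical}}

The lower bound follows from Lemma \ref{certificate} and Proposition \ref{mostwords}. For the upper bound, each entry of $A_w$ is a polynomial of degree $m$ in $n:=dk^2$ commuting variables. Therefore
\begin{equation*}
r_d(k,m)\le k^2\binom{m+n}n\le k^2\left(e\left(1+\frac mn\right)\right)^n .
\end{equation*}
If $n\le\eta m$, the last power is at most $(e(1+1/\eta))^{\eta m}$, which is below $2^{m/4}$ for a small absolute constant $\eta\in(0,1)$. In that case also $k^2\le m\le2^{m/4}$ for large $m$. The claim holds with $c:=\sqrt{\eta/d}$. \quad$\blacksquare$

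\subsection{Proof of Theorem \ref{sigsas}}

For fixed $d$, the ratio of $\log N/\log\log N$ to $m/\log_dm$ tends to $1$. Under the hypothesis of {\bf (i)}, Theorem \ref{main} therefore gives $\mu_d(k)\ge m$ for large $m$. Hence $d\,r_d(k,m-1)=N$, and Proposition \ref{reduction}{\bf (i)} applies to all of $\mathcal V_m$.

Under the hypothesis of {\bf (ii)}, the same theorem gives $\mu_d(k+1)\le m$. Proposition \ref{reduction}{\bf (ii)} then provides a task $H$ orthogonal to every readout $Y$, so that $\mathrm E[(H-Y)^2]=1+\mathrm E[Y^2]$.

On average over tasks, the squared norm of the orthogonal projection of $H$ onto a subspace of $\mathcal V_m$ of dimension $n$ equals $n/N$. By Proposition \ref{reduction}, the average error in {\bf (iii)} is hence at most $1-r_d(k,m-1)/d^{m-1}$, and the one in {\bf (iv)} is at least $1-r_d(k+1,m)/d^m$. Theorem \ref{typical}, with adjusted constants, bounds these quantities by $1/(m-1)\le2/m$ from above and by $1-N^{-1/2}$ from below, respectively. \quad$\blacksquare$

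\subsection{Proof of Corollary \ref{continuous}}

Picard iteration gives $\mathbf y_1=\sum_w\delta^{|w|}S^w(X)\,\mathbf y_0A_w$, and $|S^w(X)|\le L^{|w|}/|w|!$ for paths of length at most $L$.

Let $m<\mu_d(k)$. A linear relation among the first coordinates of the $\mathbf y_0A_w$ with $|w|\le m$ would give a nonzero polynomial $f$ of degree at most $m$ such that the first column of $f(A)$ always vanishes. By conjugation, $f$ would be an identity, which is impossible. These fewer than $2d^m$ polynomials in $(\mathbf y_0,A)$ are thus linearly independent. As in the proof of Proposition \ref{reduction}, there is almost surely a combination of the copies in which a given word $u$ has coefficient $1$ and all other words of length at most $m$ have coefficient $0$. Multiplying it by $\delta^{-|u|}$ gives $S^u(X)+O(\delta)$.

Now let $f\ne0$ be a homogeneous identity of degree $m$. For $|w|=m$, let $X^w$ be the path that makes unit steps in the coordinate directions $w_0,\ldots,w_{m-1}$. Every system \eqref{cde} satisfies
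\begin{equation*}
\sum_wf_w\,\mathbf y_1(X^w)=\mathbf y_0\,f(e^{\delta A_0},\ldots,e^{\delta A_{d-1}})=0 .
\end{equation*}
In noncommuting variables $\zeta_a$, the same combination of the signatures is the series $f(e^{\zeta_0},\ldots,e^{\zeta_{d-1}})$. It arises from the nonzero polynomial $f(1+\zeta_0,\ldots,1+\zeta_{d-1})$ of degree $m$ by the substitution $\zeta_a\mapsto e^{\zeta_a}-1$, which preserves the lowest nonzero homogeneous component. Hence $\sum_wf_wS^u(X^w)\ne0$ for some $u$ with $|u|\le m$, which proves the second assertion. The last one follows from Theorem \ref{main}. \quad$\blacksquare$

\end{document}
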